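# RECAPP Needs Its Coins: Tight Random-Bit Bounds for Coordinate-Free Catalysts

Claude

*Autonomous unpublished manuscript*

## Abstract

RECAPP minimizes a convex function to accuracy $\epsilon$ with $O(\sqrt Q)$ calls to a constant-accuracy proximal solver, where $Q=\lambda R^2/\epsilon$. It flips fresh coins in every iteration, and its authors ask whether any are needed. We show that $\Omega(\sqrt Q)$ are.

We consider coordinate-free methods, which combine the solver's replies linearly using only their inner products. The dimension is unrestricted and the solver may remember earlier calls. The objective is fixed before any coin is flipped, and the solver never sees the coins. In this model, a method with $b\lesssim\sqrt Q$ random bits needs $\sqrt Q\cdot 2^{\Omega(\log^*(\sqrt Q/(b+1)))}$ calls, up to a constant factor. The bound holds already for $\lambda$-smooth objectives, and on that class we match it up to the constant in the exponent.

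## 1 Introduction

Catalyst-type reductions minimize a convex function $F$ through approximations of

$$\mathrm{prox}(s)=\arg\min_x F_s^\lambda(x),\qquad F_s^\lambda(x)=F(x)+\tfrac\lambda2\|x-s\|^2 .$$

If a minimizer lies within distance $R$ of the start, then $O(\sqrt Q)$ exact proximal points give accuracy $\epsilon$ [9]. APPA and Catalyst [7, 13] accept approximate points but spend a logarithmic factor on computing them accurately. RECAPP, due to Carmon, Jambulapati, Jin and Sidford [5], removes that factor. It refines each proximal point a random number of times and applies multilevel Monte Carlo (MLMC) to cancel the bias. Its authors leave open whether deterministic use of the same solver can do as well.

We ask how much randomness is needed. One might expect very little, since variance bounds often require only pairwise independence, which a logarithmic seed provides. Moreover, the objective cannot depend on the seed, so it is unclear how a single convex function could exploit the weaknesses of every seed.

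We construct such a function. For coordinate-free methods and solvers with memory, in unrestricted dimension, it shows that a log-free Catalyst needs $\Omega(\sqrt Q)$ random bits. No pseudorandom generator with a shorter seed can replace them against a computationally unbounded solver, however the method is redesigned.

| Randomness | Optimal number of calls | Reference |
|---|---|---|
| unlimited and private | $O(\sqrt Q)$ | [5] |
| $b\lesssim\sqrt Q$ private bits | $\sqrt Q\,2^{\Theta(\log^*(\sqrt Q/(b+1)))}$ | Theorems 1, 2 |
| any finite seed, shown to the solver | $\sqrt Q\,2^{\Theta(\log^*Q)}$ | Corollary 2, Theorem 2 |

**Table 1.** Results for coordinate-free methods on $\lambda$-smooth convex objectives, up to constant factors. In every row $F$ is independent of the coins.

**Technical overview.** The lower bound has three parts.

First, a *block* slows one predictable method by a factor $2^{\Omega(K)}$, using $K$ nested scales. At each scale the method either spends effort on checking past replies together or overlooks a common descent direction.

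Second, we put the blocks of arbitrarily many methods into one convex function. The solver uses its permitted error to add a private *tag* to each method's iterates. Tags are expensive to erase and grow as the method descends. They let each method encounter only its own blocks, while all blocks share the same descent directions.

Third, the solver predicts the method by a plurality vote over the remaining seeds. This prediction fails at most $b$ times.

## 2 Additional Related Work

**Inexact oracles.** Error accumulation under acceleration is classical [6]. The closest lower bounds we know are those of Vasin and Gasnikov [20] for relative gradient errors and of Garber [8] for weak proximal oracles. Neither model promises that a warm-started call improves a given approximation, which is the property RECAPP exploits. Woodworth and Srebro [21] separate deterministic from randomized methods for finite sums. None of these works bounds the number of random bits.

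**Multilevel Monte Carlo.** RECAPP builds on the debiasing methods of [3, 4]. Paing and Jacot [19] study MLMC when accuracy has polynomial cost. Their lower bound hides a linear tilt below the oracle's resolution, a device we also use.

**Borrowed techniques.** Our starting point is the resisting maximum of coordinates of Nemirovski and Yudin [16], smoothed by infimal convolution as in [10]. The vote is the halving argument of online learning [14]. Tags are related in spirit to irreproducibility bounds [1]. Newman's seed-shortening argument [18] is no obstacle, because the family of instances is unbounded. Our upper bound combines Monteiro–Svaiter acceleration [15] with recursive regularization [2, 12, 17]. Using gradient-norm minimization as the inner loop follows [11].

**Paper organization.** Section 4 states the results and reduces the lower bound to one proposition. Section 5 describes blocks, and Section 6 proves the proposition. The appendices construct blocks and prove the upper bound.

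## 3 Preliminaries

Spaces are finite-dimensional and Euclidean. We write $\Pi_S$ for orthogonal projection and $N_{\mathcal D}$ for the normal cone of $\mathcal D$. A *new* unit vector is orthogonal to all vectors introduced earlier. A *polyhedral* function is a maximum of affine *pieces*, set to $+\infty$ outside finitely many half-spaces called *walls*. The number $\log^*x$ counts the applications of $\log_2$ needed to bring $x$ to at most 1. Throughout, $\beta=1/10$.

## 4 Framework

### 4.1 Model and Key Definitions

The objective $F:\mathbb R^d\to\mathbb R$ is convex and differentiable, with a minimizer of norm at most $R$. Let $V^F$ denote its Bregman divergence.

**Definition 1 (Solver [5]).** A call $\mathrm{ApproxProx}_{F,\lambda}(s;x_{\rm init},x_{\rm prev})$ returns $x$ such that, for $x^\star=\mathrm{prox}(s)$,

$$F_s^\lambda(x)-F_s^\lambda(x^\star)\le\tfrac18\Big(\tfrac\lambda2\|x_{\rm init}-x^\star\|^2+V^F_{x^\star}(x_{\rm prev})\Big).\tag{1}$$

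The reply may depend on earlier calls.

The original definition requires (1) only in expectation. Our hard solver is deterministic, so it is valid under either definition.

**Definition 2 (Coordinate-free method).** The method accesses $F$ only through the solver. Its arguments and output are linear combinations of earlier replies. The coefficients and all other decisions are arbitrary functions of the Gram matrix of those replies and of the random bits read so far.

RECAPP on $\mathbb R^d$, started at $0$, is coordinate-free. We use the following guarantee [5, Theorem 1 and its proof]. From a point within distance $R$ of a minimizer and with gap at most $\lambda R^2$, RECAPP reaches expected error $\epsilon$ in $O(1+\sqrt Q)$ iterations. Each iteration uses $O(1)$ calls and $O(1)$ bits in expectation. The proof uses (1) only conditionally on the past, so it allows solvers with memory.

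### 4.2 Complexity Bounds

**Theorem 1 (Lower bound).** There are constants $c,C>0$ with the following property. Let $b\ge0$ be an integer with $\sqrt Q\ge C(b+1)$. For every coordinate-free method there are a dimension, a $\lambda$-smooth convex $F$ with a minimizer of norm at most $R$, and a deterministic solver with memory, such that every run reading at most $b$ bits and making at most

$$c\sqrt Q\;2^{\,c\log^*(\sqrt Q/(b+1))}$$

calls has error greater than $\epsilon$.

**Corollary 1.** In this model, expected error $\epsilon$ with $O(\sqrt Q)$ expected calls requires $\Omega(\sqrt Q)$ expected random bits as $Q\to\infty$.

**Corollary 2.** If the solver is told the method's finite seed, then the bound with $b=0$ holds for every seed length. The same $F$ works for all seeds.

**Theorem 2 (Upper bound).** For $Q\ge2$ and $b\ge0$, a coordinate-free method attains expected error $\epsilon$ on every $\lambda$-smooth convex $F$ with a minimizer of norm at most $R$, against every solver satisfying (1). In expectation it uses at most $b$ bits and $O(\sqrt Q)\,2^{O(\log^*(\sqrt Q/(b+1)))}$ calls.

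We prove Theorem 2 in Appendix B. For Theorem 1 we first build a polyhedral function $G$. A reply $z$ to a center $s$ is *certified* for $G$ if there is a vector $h$ with

$$s-z+h\in\partial G(z),\qquad \|h\|\le2\beta\,\mathrm{dist}(z,\text{span of earlier replies}).\tag{2}$$

**Proposition 1 (One epoch).** For every integer $K\ge1$ there are $\gamma=2^{-\Omega(K)}\le1$ and an integer $E\ge K$ with $\log^*E=O(K)$ for which the following holds.

Let $T\le0$. Let $G^\circ$ be polyhedral on $\mathcal H^\circ$, with $G^\circ(-tU^\circ)\le-t$ for some $U^\circ$ and all $t\ge0$. Take finitely many deterministic coordinate-free methods whose earlier replies lie in $\mathcal H^\circ$. Then there are a polyhedral $G$ on some $\mathcal H\supseteq\mathcal H^\circ$ and a vector $U$ such that:

1. $G\ge G^\circ\circ\Pi_{\mathcal H^\circ}$ everywhere, and $G\le\max\{G^\circ,T\}$ on $\mathcal H^\circ$.
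2. $G(-tU)\le-t$ for $t\ge0$, and $\|U\|^2\le\|U^\circ\|^2+6\gamma E$.
3. Each method can be given $E$ further replies $z$, all certified for $G$ and satisfying $G(z)\ge T-3E$.

None of these bounds depends on the number of methods.

*Proof of Theorem 1 and the corollaries.* Take the largest $K$ with $(b+1)E\le\sqrt Q/34$. Then $K=\Omega(\log^*(\sqrt Q/(b+1)))$. Set

$$N=\lfloor\sqrt{Q/\gamma}/34\rfloor,\qquad t_0=b+\lceil(N+1)/E\rceil,\qquad D=3Et_0\le\tfrac3{17}\sqrt{Q/\gamma}.$$

Rescale so that $\lambda=2$ and $\epsilon=D/2$. Stop the method, with output $0$, if it asks for bit $b+1$ or call $N+1$. Once it stops, let it repeat its output as the center of further calls. This gives one deterministic method for each of $2^b$ seeds. When Proposition 1 produces a reply $z$, the solver returns $x=(s+z)/2$.

*Step 1: Predicting the method.* Start with all seeds in one group and with no pieces. Apply Proposition 1 with $T=0,-3E,\dots,-3E(t_0-1)$. In each epoch, represent a group by the method that makes the most common call among its remaining seeds.

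Seeds that make a different call leave the epoch with that call unanswered. Those leaving one group at the same time with the same call form a group for the next epoch. So do those that stay to the end. Each reply is therefore determined by the calls made so far.

An early exit at least halves a seed's group, so it happens at most $b$ times. Every seed thus receives at least $N+1$ replies. By item 1, later epochs preserve earlier values and certificates. Hence all replies satisfy (2) and $G(z)\ge-D$ for the final $G$, and $\|U\|^2\le2\gamma D$. On any other history the solver answers exactly.

*Step 2: The objective.* Replace $G$ by $\max\{G,-2D\}$, which preserves the certificates, and define

$$F(x)=\min_z\{G(z)+\|x-z\|^2\}.$$

This function is convex and 2-smooth. It attains its minimum $-2D$ at $-2DU$, and $\|2DU\|^2\le8\gamma D^3\le QD/4=R^2$.

Its proximal point is $x^\star=(s+z^\star)/2$, where $z^\star$ minimizes $G+\frac12\|\cdot-s\|^2$. Both $s$ and $x_{\rm init}$ lie in the span of earlier replies. So (2) gives

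$$\|x-x^\star\|\le\|h\|/2\le\tfrac15\|x-x_{\rm init}\|,$$

and therefore $\|x-x^\star\|\le\frac14\|x_{\rm init}-x^\star\|$. Since $F_s^\lambda$ is $2\lambda$-smooth, (1) follows.

*Step 3: The error.* The output is a center $s$ with a certified reply $z$. As $\|h\|\le\|z-s\|$,

$$F(s)\ge\min\{G+\tfrac12\|\cdot-s\|^2\}\ge G(z)+\tfrac12\|z-s\|^2-\tfrac12\|h\|^2\ge-D.$$

Its error is at least $D>\epsilon$.

For Corollary 1, Markov's inequality gives, on every instance, a run whose error, bits and calls are all at most four times their expected bounds. Theorem 1 then forces $\sqrt Q/(b+1)=O(1)$. For Corollary 2, start with singleton groups, so that there are no early exits. ∎

## 5 Slowing Down One Method

A block is a deterministic process with a growing list of coordinates $y$. A *plain* coordinate ranges over $(-\infty,0]$, and a *mask* coordinate over an interval $[-\xi,0]$. Let $\mathcal K$ be the product of these ranges.

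In each round an environment presents a center $s$, a Lipschitz convex function $\Phi$ and a polyhedron $\mathcal D\ni0$. These may involve outside coordinates and the block's existing coordinates. The block returns a point $z$. We write $z^{\rm new}$ for its part on coordinates added in that round.

**Proposition 2 (Blocks).** For every $K\ge1$ there are $\gamma=2^{-\Omega(K)}\le1$, an integer $n\ge\max\{50,K,1/\gamma\}$ with $\log^*n=O(K)$, and an $n$-round block with these properties.

1. Each round produces $z\in\mathcal D$ with $y\in\mathcal K$, a *level* $Y\ge-2n$, a weight $p\in[0,1]$, and a vector $g$ on the block's coordinates, such that
$$s-z-g\in(1-p)\partial\Phi(z)+N_{\mathcal D}(z).$$
Moreover $\Phi(z)\le Y$, with equality if $p<1$. If $p>0$ then $Y\le0$, and if $p=0$ then $z^{\rm new}=0$.
2. The block ends with a finite, polyhedral, coordinatewise nondecreasing function $\varphi$ that is nonpositive on $\mathcal K$. In every round $\varphi(y)\le Y$, with equality if $p>0$. Also $g+h\in p\,\partial\varphi(y)+N_{\mathcal K}(y)$ for some $\|h\|\le2\beta\|z^{\rm new}\|$.
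3. There are at most $(4n)^{2K+2}$ plain coordinates. Some $u\ge0$ supported on them has $\|u\|^2\le2\gamma n$ and $\varphi(-tu)\le-t$ for all $t\ge0$.

*Proof sketch.* The classical chain has $\|u\|^2\approx n$. We concatenate smaller blocks and place obstacles between distant ones. If the replies put substantial weight on the obstacles, the main chain receives less weight and is cheaper to descend. Otherwise, descending the obstacles is cheap, and a hidden tilt descends most of the main chain. Either case gains a constant factor. The obstacles are themselves made of smaller blocks, so the gains multiply. Appendix A has the full proof.

## 6 Slowing Down Many Methods at Once

We now prove Proposition 1. Take $n$ and $\gamma$ from Proposition 2 and a large absolute constant $C_1$. Set

$$\Lambda=C_1n,\quad J=\lceil e^{\Lambda^2}\rceil,\quad E=nJ,\quad \nu=\sqrt{2\gamma n},\quad \mu=\frac{2n\nu}J,\quad \kappa=\sqrt{1-\frac{2n}J}.$$

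We build a function $G_A$ for each method $A$ separately, and then glue these functions together.

### 6.1 Tags

Start with the pieces and walls of $G^\circ$. Run $J$ blocks in succession, shifting the values of block $j$ by $o'_j=T-50J-2n(j-1)$. When block $j$ ends, add $o'_j+\varphi$ and the walls of its box.

There are also $2J$ tags, with heights $o_i=T-20i$ and mutually orthogonal spaces. Each has a unit *axis* $e$. We write a point's component in the tag's space as $xe+w$, with $w\perp e$.

A tag of height $o$ starts with one *facet* $o+\langle2e+e',\cdot\rangle$, where $e'$ is new. It also keeps a subspace $S=\mathrm{span}(2e+e')$ and a number $\zeta=1/3$. Until it retires, it maintains two invariants.

- **(T1)** $S$ contains the gradients of its facets and its component of every reply, and $\mathrm{dist}(e,S)\ge\zeta$.
- **(T2)** Every reply of this epoch, with its level $Y$, satisfies $x\le0$ and $o+x-8+\zeta\|w\|\le Y$.

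When a block starts, attach it to the unretired tag with the largest $\zeta$. For that tag, let $r$ be the all-ones vector on the block's existing plain coordinates. For the other tags, let $r=0$.

An unretired tag contributes its facets, the walls $\langle\Pi_{S'}e,\cdot\rangle\le0$ for all past and present values $S'$ of $S$, and two provisional pieces:

$$\text{apex: }o+2(x+\mu\langle r,y\rangle),\qquad\text{cover: }o+x-8+\zeta\|w\|-\zeta^2/\Lambda .$$

To answer a center $s$, run one round of the current block. Here $\Phi$ is the maximum of all other pieces and $\mathcal D$ is given by all other walls. Write the resulting element of $(1-p)\partial\Phi(z)$ as a nonnegative combination of subgradients of active pieces, with total weight $1-p$. For each unretired tag, let $q$ and $\alpha$ be the weights of its apex and cover. Using new vectors $e',e''$ in its space, update it as follows.

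1. If $\alpha>0$, add the facet $o-8+\langle a,\cdot\rangle$ with $a=e+\zeta w/\|w\|+\zeta(\alpha\Lambda)^{-1/2}e'$. Add $a$ to $S$, and subtract $\zeta\sqrt{\alpha/\Lambda}\,e'$ from $z$.
2. If $q>0$, add $e+\beta\zeta e''$ to $S$, and subtract $2q\beta\zeta e''$ from $z$.
3. Call the tag *touched* if $Y<o+x-8+\zeta\max\{\|w\|,\zeta\}$. Let $\vartheta=\zeta/(\Lambda\|w\|)$ if it is touched, and $\vartheta=0$ otherwise. Replace $\zeta$ by
$$\zeta^+=\zeta(1-\vartheta)/Z,\qquad Z^2=1+4\alpha\Lambda+\beta^{-2}\mathbf 1_{q>0}.$$

All three steps use the value of $w$ before the update. The modified $z$ is the reply.

**Lemma 1 (Tags persist).** The updates are well defined and preserve (T1) and (T2). In each round at most one tag has $q>0$, and in that case $p=0$. Moreover $\sum_{\rm tags}\ln(\zeta/\zeta^+)=O(\Lambda)$.

*Proof.* Put $e^\perp=e-\Pi_Se$ and $c=e^\perp/\|e^\perp\|^2$. Then $c\perp S$, $\langle c,e\rangle=1$ and $\|c\|\le1/\zeta$. The tag components of $s$, of facet gradients and of wall normals lie in $S$. Hence, for some $\hat w\in\partial\|w\|$,

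$$xe+w\in S-2qe-\alpha(e+\zeta\hat w),\qquad\text{so}\qquad-2\le\langle c,z\rangle\le-2q.\tag{3}$$

The current wall gives $x\le\langle e^\perp,z\rangle\le0$. Also $|x|\le2+\|w\|/\zeta$.

If $\|w\|\le\zeta$, then $x\ge-3$, and the first facet gives $Y\ge o+x-4$. The tag is then untouched and $\alpha=0$. So the updates are well defined and $\vartheta\le1/\Lambda$.

By (3), the reply's component lies in the enlarged $S$. We can extend $c$ along $e'$ and $e''$ so that it annihilates the new vectors of $S$. Since $|\langle c,e+\zeta\hat w\rangle|\le2$, the extension has norm at most $Z/\zeta$. This proves (T1).

The updated $w^+$ has norm at most $Z\max\{\|w\|,\zeta\}$. Therefore

$$\zeta^+\|w^+\|\le(1-\vartheta)\zeta\max\{\|w\|,\zeta\}\le Y-o-x+8,$$

where for a touched tag we used that its cover is at most $Y$. This proves (T2).

Suppose $q>0$, and put $X=x+\mu\langle r,y\rangle\le x$. Then $Y-o=2X\le0$ and $Y-o\ge X-8$, so $Y\in[o-16,o]$. This holds for at most one tag. It also implies $Y>o'_j$, so $p=0$.

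A touched tag has $x-8\le Y-o<x-8+\zeta\|w\|$ and $\|w\|>\zeta$. Thus $|Y-o|\le12\|w\|/\zeta$, and

$$\vartheta\le\Lambda^{-1}\min\{1,12/|Y-o|\}.$$

The heights are 20 apart, so $\sum\vartheta=O(\ln J)/\Lambda=O(\Lambda)$. Finally $\sum\alpha\le1$ gives $\sum\ln Z=O(\Lambda)$. ∎

### 6.2 Retiring a Tag

A tag retires when its block ends. More than $J$ tags were available when the block started. By Lemma 1 and averaging, the chosen tag had $\zeta\ge e^{-O(n\Lambda)}$, and a bound of this form still holds $n$ rounds later. Since $\|r\|^2\le e^{O(n^2)}$, a large $C_1$ ensures

$$\mu^2\|r\|^2\le(n/J)\zeta^2.\tag{4}$$

Let $\hat u=u/\|u\|$ and $\varrho^2=\mathrm{dist}(e,S)^2-\mu^2\|r\|^2\ge\zeta^2/2$. With new vectors $e',e''$, define

$$\bar e_i=\Pi_Se+\mu r+\varrho e',\qquad \bar v_j=\kappa\hat u-\frac{\kappa\mu\langle\hat u,r\rangle}\varrho e'+\varrho'e''.$$

By (4), $\mu^2\|r\|^2/\varrho^2\le1-\kappa^2$. So $\varrho'$ can be chosen to make $\bar e_i$ and $\bar v_j$ orthonormal.

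Write $X_i=\langle\bar e_i,\cdot\rangle$ and $V_j=\langle\bar v_j,\cdot\rangle$. Remove the tag's two provisional pieces, and add the walls $X_i\le0$, $V_j\le0$ and the pieces

$$o_i+2X_i,\qquad o_i+X_i-8,\qquad o'_j-2n+V_j/(\kappa\nu).\tag{5}$$

At the end of the epoch, retire each remaining tag with $\bar e_i=e$, adding only the wall and pieces that involve $X_i$. The resulting function is $G_A$, defined on a space $\mathcal H_A$.

**Lemma 2 (Consistency).** Every reply is certified for $G_A$ and has $G_A(z)=Y\ge T-3E$.

*Proof.* The bound on $Y$ follows from $Y\ge o'_J-2n$. We check that later pieces and walls do not disturb a reply.

- Later facets are at most $Y$ by (T2).
- Later tag walls read $x\le0$, because the reply's component lies in $S$.
- Later blocks have zero coordinates, so their values are at most their shifts, which are at most $Y$. Proposition 2 covers the current block.
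- Before retirement, $X_i(z)=x+\mu\langle r,y\rangle\le x\le0$ and $V_j(z)=\kappa\langle\hat u,y\rangle\le0$. Hence the walls added at retirement hold. The pieces (5) are at most $Y$, by the apex piece, (T2), and $Y\ge o'_j-2n$ respectively.

Next we transfer the weights of the round to pieces of $G_A$. A cover's weight goes to its new facet, which has value $Y$. The additional component of that facet's weighted gradient is exactly what step 1 subtracted from $z$.

If no apex has weight, Proposition 2 now gives (2), since earlier replies vanish on the new coordinates.

If an apex has weight $q>0$, then $z^{\rm new}=0$, so the block contributes no error. Give this weight to $o_i+2X_i$, which has value $Y$. The error is

$$h=2q\big(\bar e_i-(e+\beta\zeta e'')-\mu r_{\rm now}\big),$$

where $\zeta$, $e''$ and $r_{\rm now}$ are the values in that round. The unit vectors $e$ and $\bar e_i$ have the same projection on the final $S$, which contains $e+\beta\zeta e''$. So $\bar e_i$ is at distance $\beta\zeta$ from that vector. Subtracting $\mu r_{\rm now}$ only cancels coordinates, and hence $\|h\|\le2q\beta\zeta$. By (3), the reply is at distance at least $2q\zeta$ from the span of earlier replies. ∎

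### 6.3 Gluing

The vectors $\bar e_i,\bar v_j$ are orthonormal. Let $\mathcal C=\mathcal H^\circ\oplus\mathrm{span}\{\bar e_i,\bar v_j\}$. Let $G_{\mathcal C}$ consist of $G^\circ$, the pieces (5), and the walls $X_i,V_j\le0$. In these coordinates, $G_{\mathcal C}$ does not depend on $A$.

**Lemma 3 (Private pieces are invisible).** $G_A=G_{\mathcal C}$ on $\mathcal C$.

*Proof.* Clearly $G_A\ge G_{\mathcal C}\circ\Pi_{\mathcal C}$. Take $z\in\mathcal C$ with $Y=G_{\mathcal C}(z)<\infty$.

For $a$ in the subspace $S$ of tag $i$, we have $\langle a,z\rangle=\langle a,e\rangle X_i$. So each facet equals one of the pieces (5), and each tag wall holds.

Suppose block $j$ was attached to tag $i$. Its coordinates at $z$ are $y=\kappa V_j\hat u+\mu X_ir\in\mathcal K$. Its value is at most $o'_j$, which suffices if $Y\ge o'_j$.

Otherwise, (5) gives $V_j\le\kappa\nu(Y-o'_j+2n)$ and $X_i\le Y-o'_j-J$. Using monotonicity, $r\ge\hat u$ and $\|u\|\le\nu$,

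$$o'_j+\varphi(y)\le o'_j+\frac{\kappa V_j+\mu X_i}\nu\le Y+\Big(1-\kappa^2-\frac\mu\nu\Big)(o'_j-Y)+2n-\frac{\mu J}\nu=Y.\qquad∎$$

*Proof of Proposition 1.* Identify the copies of $\mathcal C$ in all the spaces $\mathcal H_A$, and make their orthogonal complements mutually orthogonal. This preserves each method's Gram matrix, and therefore its calls. Define

$$G=\max_AG_A\circ\Pi_{\mathcal H_A}.$$

For $z\in\mathcal H_A$ and $B\ne A$, Lemma 3 gives $G_B(\Pi_{\mathcal H_B}z)=G_{\mathcal C}(\Pi_{\mathcal C}z)\le G_A(z)$. So the values and certificates of Lemma 2 carry over to $G$, which proves item 3.

Item 1 follows from $G\ge G_{\mathcal C}\circ\Pi_{\mathcal C}$, with equality on $\mathcal C$. For item 2, take $U=U^\circ+\sum_i\bar e_i+\nu\sum_j\bar v_j$ and note that $2J+\nu^2J\le6\gamma E$. ∎

## 7 Discussion

Within this model, RECAPP uses the least possible randomness up to a constant factor. Its coins must also remain secret from the subproblem solver. The case $b=0$ answers the derandomization question of [5] negatively for coordinate-free methods.

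The separation is asymptotic. The constants and the dimension are enormous, and $\log^*$ grows too slowly to matter in practice. The result does not restrict methods that also use exact gradients of $F$ or the internals of the solver.

Gluing uses that the method is coordinate-free, and prediction uses the solver's memory. We do not know whether either assumption can be removed. We prove the matching upper bound only for $\lambda$-smooth objectives.

## References

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: theoretical framework and limits. NeurIPS, 2022.

[2] Z. Allen-Zhu. How to make the gradients small stochastically. arXiv:1801.02982.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481.

[4] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. WSC, 2015.

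[5] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. arXiv:2206.08627.

[6] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[7] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing. ICML, 2015.

[8] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

[9] O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.

[10] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[11] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

[12] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

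[13] H. Lin, J. Mairal, Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. arXiv:1712.05654.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[15] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. How to make the gradients small. Optima, 2012.

[18] I. Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.

[19] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.

[20] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

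[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

## A Proofs for Section 5

### A.1 Circuits and Constants

A *circuit* is an acyclic network of two kinds of gates: maxima, and constants plus nonnegative linear combinations. It computes a nondecreasing polyhedral function $V$.

A *flow* of weight $p$ starts at the output. A maximum gate splits its weight among its inputs. A linear gate passes each input its weight times that input's coefficient. Weights arriving at the same node add.

Each flow defines an affine minorant of $pV$, and $pV$ is the maximum of these minorants. A flow is *tight* at $y$ if its minorant equals $pV(y)$. Equivalently, maximum gates give weight only to their largest inputs. A *descent vector* is a vector $u\ge0$ on plain coordinates with $V(-tu)\le-t$ for all $t\ge0$.

Set $\eta=2^{-23}$, $\theta=2^{-42}$, and

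$$\gamma_k=(1-\theta/400)^k,\quad\Gamma_k=(8/\theta)^k,\quad\rho_k=2-2^{-k},\quad H=\prod_{k<K}\frac{\Gamma_k}{\theta\gamma_k}.$$

Let $M_k$ be the least power of two that is at least $\Gamma_k/(\theta^4\gamma_k)$. Put $n_0=1$ and

$$L_k=64M_kn_kH,\qquad m_k=\lceil96\cdot2^kM_kH\beta^{-2L_k-2}/\gamma_k\rceil,\qquad n_{k+1}=m_kn_k.$$

Then $\log_2n_{k+1}\le2^{O(K^2)}n_k$, so $\log^*n_K=O(K)$. We take $n=n_K$ and $\gamma=\gamma_K$.

### A.2 Gadgets

We define *blocks* of rank $k$ and *guards* of rank $k$ recursively. Each such gadget has its own coordinates and two parameters $(\Delta,\pi)$.

A gadget receives *ticks*. A tick has a duration $\delta\in[\Delta/H,\Delta]$, a weight $p$, and a *load* $p/\delta$. It is *light* if $p\le\pi\delta^2$ and *heavy* otherwise. A gadget's *age* is the sum of its durations.

A rank-$k$ block closes as soon as its age reaches $n_k\Delta$. Closing a gadget first closes its open children, and a closed circuit never changes. Below we write

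$$B=n_k\Delta,\qquad\Delta'=\Delta\Gamma_k/\gamma_k,\qquad B'=n_k\Delta',$$

and drop the subscript from $M_k,L_k,m_k$. Note that $B\le B'\le\theta^4MB$.

**Rank-0 block.** This is a maximum with one distinguished constant input $v$, the *floor*, initially $0$. A tick with $p>0$ adds the input $v+\sqrt{\delta/p}\,y'$, where $y'$ is a new plain coordinate. Every tick then lowers the floor by $\delta$. Closing replaces the floor by $v+(\pi\Delta)^{-1/2}y'$, with another new plain coordinate.

**Rank-$k$ guard.** This is the maximum of successive rank-$k$ blocks with parameters $(\Delta',\pi_l)$. Each starts when its predecessor closes, and is shifted down by twice the total age of its predecessors. A tick $(\delta,p)$ reaches the open block with duration

$$\delta'=\max\Big\{\theta\delta,\ \min\Big\{\Delta',\sqrt{\min\{p,\pi\delta^2\}/\pi_l}\Big\}\Big\}.$$

Start with $\pi_1=\pi/\theta^2$. Call a completed block *down* if $\sum\theta\delta$ over its ticks is at least half its age, and then set $\pi_{l+1}=\pi_l/2$. Otherwise call it *up* and set $\pi_{l+1}=2\pi_l$.

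**Rank-$(k+1)$ block.** It runs successive rank-$k$ blocks with parameters $(\Delta,\pi)$, called *atoms*. There are at most $m$ of them, and each completed atom has age in $[B,2B]$. Let $a_i$ be the function of atom $i$, shifted down by $\rho_{k+1}$ times the total age of earlier atoms. The block is the maximum of the following inputs.

*Main inputs.* For each started atom there is the input

$$a_i+\sum_{j\le j_i}\sigma\beta^jy_{ij},\qquad P=3\pi B\Delta,\quad\sigma^2=\frac{2^{-k-1}\Delta}{HP}.$$

The $y_{ij}\in[-P\sigma,0]$ are masks, and initially $j_i=0$. The masks of an atom contribute at least $-2^{-k-1}\Delta/H$ in total. The weight of this input is the atom's *direct weight*. An atom is *worn* once $j_i=L$, and *overloaded* once its direct weight in some tick has exceeded $P$.

*Obstacles.* Consider a dyadic interval $I$ of atom indices, of length $\ell\ge M$. Put $I^+=(I+2\ell)\cup(I+3\ell)$ and $A_I=\max_{i\in I}a_i$. When the last atom of $I$ completes, let $v_I$ be $-\rho_{k+1}$ times the current age. Add the *early obstacle*

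$$(1-\eta)A_I+\eta v_I-B+\text{(a new guard)}.$$

When the last atom of $I^+$ completes, close that guard and add the *late obstacle*

$$(1-\eta)A_I+\eta A_{I^+}+\eta\ell B/2+\text{(a new guard)}.$$

These guards have rank $k$ and parameters $(\Delta,\pi)$. Atoms and guards inherit the parent's duration.

*Closing.* Each tick has a *top atom*, defined in A.3. Call atom $i$ *good* if, for every integer $t\ge1$, the ticks whose top atom is within distance $t$ of $i$ have total duration at most $256tB$. Let $W=\pi mB$ and $\tau^2=8/(\gamma_kW)$. On closing, take one new plain coordinate $y_*$. Add the *tilt* $\tau y_*$ to the main input of every good atom that is neither worn nor overloaded.

### A.3 One Round

The root is a rank-$K$ block with $\Delta=\pi=1$, and it receives duration $1$ in every round. The definition of $H$ then guarantees $\delta\ge\Delta/H$ in every gadget.

**The offer.** In every open block, give one tentative new mask to each atom that is neither worn nor overloaded. A flow $\chi$ in this circuit determines all durations, continuously and from the root down. Lower every floor by its duration, and call the result the *offer* $V_\chi$.

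For a flow $\chi'$ of weight $p'\in[0,1]$, let $\ell_{\chi',\chi}$ be its minorant of $p'V_\chi$. The function

$$\min_{z\in\mathcal D,\ y\in\mathcal K}\ (1-p')\Phi(z)+\ell_{\chi',\chi}(y)+\tfrac12\|z-s\|^2$$

is continuous in $(\chi',\chi)$ and concave in $\chi'$. The flows of weight at most 1 form a polytope. Kakutani's theorem therefore gives a flow $\chi$, of some weight $p$, that maximizes this function over $\chi'$.

Let $z$ minimize $\max\{\Phi,V_\chi\}+\frac12\|\cdot-s\|^2$ under the same constraints, and set $Y=\max\{\Phi(z),V_\chi(y)\}$. By the minimax theorem, $(z,\chi)$ is a saddle point. Thus $\chi$ is tight, only the maximal terms among $\Phi$ and $V_\chi$ carry weight, and the inclusion in Proposition 2(1) holds. There $g$ is the gradient of the minorant plus a normal vector of $\mathcal K$.

**The update.** Tick the root. A ticked guard ticks its open block. A ticked block of positive rank ticks its open atom and its open early guards. It ticks a late guard if that obstacle's value at $y$ *before* the offer is at least the block's offered value. Its top atom is a started atom with the largest offered $a_i(y)$. The weights of all ticks are those of $\chi$.

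Open gadgets that are not ticked have zero weight and remain unchanged. Keep a tentative mask only if its atom has positive direct weight. The discarded masks vanish at $y$.

When a floor with duration $\delta$ and weight $p_0>0$ creates a coordinate, set that coordinate of $z$ to $-\sqrt{p_0\delta}$ and move the floor's weight to the new input. Here the slope of the new input is $\sqrt{\delta/p_0}$: a rank-0 block uses the weight of its floor in this formula, and adds no input if that weight is zero. The new input equals the lowered floor, and its weighted slope is $\sqrt{p_0\delta}$. So the optimality condition and tightness persist, and every ticked gadget has its offered value at $y$.

Finally, perform all closings and births that are due.

### A.4 Analysis

**Lemma 4.** On $\mathcal K$, each gadget's function starts at $0$ and never increases. Before closing, a rank-$k$ block is at least $-\rho_k\cdot\text{age}$, and its offer satisfies the same bound with the new duration included. An open guard of age $t$, and its offer, are at least $-16\theta t-4B'$.

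*Proof.* Induct on the rank. Rank 0 is immediate.

For a guard, $\pi_l=\pi_1$ forces $\delta'=\theta\delta$, so that block is down. Hence up blocks never outnumber down blocks. There are at most $2\theta t/B'$ down blocks, and every block has age at most $2B'$. The total inner age is therefore at most $8\theta t+2B'$, which gives the bound.

For a block, the bound follows from the main input of its open atom. The difference $\rho_{k+1}-\rho_k$ pays for the masks.

Masks and tilts only lower values on $\mathcal K$. It remains to check that each newborn input is at most the gadget's value just before the closings of that round. For a new atom or inner block, this is the lower bound just proved. A new early obstacle is at most $\max\{A_I-B,v_I\}$, which also suffices.

An early guard has age at most $6\ell B$, and $96\theta\ell B+4B'+B\le\eta\ell B/2$. Every started $i'\in I^+$ has $a_{i'}\le v_I-\ell B$. So, until its guard closes,

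$$\text{early obstacle}\ \ge\ (1-\eta)A_I+\eta a_{i'}+\eta\ell B/2.\tag{6}$$

The same holds for offers. This also bounds the late obstacle at its birth. ∎

**Lemma 5.** In each tick of a rank-$(k+1)$ block, at most $2M$ good atoms have positive direct weight. At most $m/8$ atoms are worn or not good.

*Proof.* If $i'-i\ge2M$, then some dyadic $I$ of length $\ell\ge M$ has $i\in I$, $i'\in I^+$ and $i'-i<4\ell$. To find it, take the largest dyadic length at which the intervals containing $i$ and $i'$ are neither equal nor adjacent. We say that $I$ *separates* the pair.

Call $I$ *safe* if a good atom lies within distance $4\ell$ of the convex hull of $I\cup I^+$. We show by induction over ticks that the late guard of every safe $I$ has age at most $2^{12}\ell B$.

Consider the next tick. Let $d_i$ be the block's offered value minus the offered $a_i(y)$. By the hypothesis and Lemma 4, the offer of a safe late guard is at least $-\eta\ell B/4$. Together with (6), this shows that every pair of started atoms separated by a safe interval satisfies

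$$\max\{d_i,d_{i'}\}\ge\eta\ell B/4>\eta|i-i'|B/16.\tag{7}$$

Suppose the late guard of a safe $I$ is ticked. Guards are nonpositive, so some $j\in I\cup I^+$ has $d_j\le\eta\ell B/2$. The top atom $j'$ has $d_{j'}\le d_j$.

If $|j-j'|>8\ell$, the interval separating them has length greater than $2\ell$. It is safe, because a good atom lies within $8\ell$ of $j$. This contradicts (7). So the top atom lies within $16\ell$ of that good atom. Such ticks have total duration at most $2^{12}\ell B$, which completes the induction.

An atom with positive direct weight has $d_i\le0$. By (7), any two such good atoms are less than $2M$ apart. This proves the first claim.

There are at most $2mn_kH$ ticks, so at most $4Mmn_kH/L=m/16$ good atoms are worn. Cover the atoms that are not good by intervals $[i-t,i+t]$ witnessing this, with each index covered at most twice. The total duration is at most $2mB$, so $\sum256tB\le4mB$. The number of these atoms is at most $\sum3t\le m/16$. ∎

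**Lemma 6.** Let $\Omega$ and $\Omega_h$ be a gadget's total loads in light and heavy ticks. A closed rank-$k$ block has a descent vector with

$$\|u\|^2\le\gamma_k(\pi n_k\Delta+\Omega)+\Gamma_k\Omega_h.$$

A closed rank-$k$ guard has one with

$$\|u\|^2\le2\gamma_k\pi B'/\theta^2+(7/\theta)(\gamma_k\Omega+\Gamma_k\Omega_h).$$

*Proof.* At rank 0, use the reciprocal slopes. The floor's weight is at most the block's weight, so the bound holds. We pass from rank-$k$ blocks to rank-$k$ guards, and then to rank-$(k+1)$ blocks.

*Guards.* Add the descent vectors of the inner blocks. Consider an up block of age $t\ge B'$, during which the guard has load $\Omega_l$. It satisfies $\sum\sqrt{p/\pi_l}\ge t/2$ and $\sum\delta\le t/(2\theta)$. Cauchy–Schwarz gives $\pi_lB'\le2\Omega_l/\theta$. Telescoping the updates of $\pi_l$ gives

$$\sum_l\pi_l\le2\pi_1+3\sum_{l\text{ up}}\pi_l.$$

So the terms $\gamma_k\pi_lB'$ total at most $2\gamma_k\pi B'/\theta^2+6\gamma_k(\Omega+\Omega_h)/\theta$.

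A tick of load $\omega$ has inner load at most $\omega/\theta$. If it is light for the guard but heavy inside, then $\delta'=\Delta'$, and it costs at most $\Gamma_kp/\Delta'\le\gamma_k\omega$. Thus light ticks cost at most $\gamma_k\omega/\theta$, and heavy ticks at most $\Gamma_k\omega/\theta$. This proves the bound for guards.

*Blocks.* The weights of the open atom and of all guards sum to at most the parent's weight. In particular, a tick that is light for the parent is light for each child. Let $\Omega_g$ be the guards' total load in such ticks.

There are at most $4m/M$ guards, so their constant terms total at most $8\theta^2\gamma_kW$. The parent's heavy ticks cost all children at most $7\Gamma_k\Omega_h/\theta$. We omit this last term from the next two displays. Also $\Omega\le2W$.

*Case 1: $\Omega_g\ge\theta W/32$.* Add the descent vectors of all atoms and $\eta$ times those of the early guards. This is a descent vector for every input. The atoms' load in light ticks is at most $\Omega-\Omega_g$, and $7\eta^2/\theta<1/2$. So the cost is at most

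$$\gamma_k(W+\Omega-\Omega_g/2+8\theta^2W)\le\gamma_k(W+\Omega-\theta W/128)\le\gamma_{k+1}(W+\Omega).$$

*Case 2: $\Omega_g<\theta W/32$.* Use $1/\tau$ on the tilt coordinate, and add the descent vectors of all guards and all untilted atoms. This works because each obstacle is at most its guard.

Apart from heavy ticks, an atom costs at most $3\gamma_k\pi B$. An overloaded atom had direct load above $3\pi B$ in a heavy tick, so such atoms cost at most a further $\Omega_h$ in total. By Lemma 5, the remaining cost is at most

$$\gamma_kW\Big(\frac18+\frac38+\frac7{32}+8\theta^2\Big)\le\gamma_{k+1}W.$$

In both cases the heavy terms total at most $\Gamma_{k+1}\Omega_h$. ∎

*Proof of Proposition 2.* Item 1 follows from A.3 and Lemma 4.

The root has $n$ light ticks of load at most 1, so Lemma 6 gives $\|u\|^2\le2\gamma n$. Each gadget has at most $3n+1$ children and creates at most $n+1$ plain coordinates. The depth is at most $2K$. This proves item 3.

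For item 2, fix a round. Its flow remains a flow in the final circuit $\varphi$, since floors carry no weight after the update. Its minorant changes only through later masks and tilts, all of which vanish at $y$. By Lemma 4, the flow is still tight and $\varphi(y)\le Y$. Let $h$ be the change in its gradient.

An atom contributes to $h$ only if it had direct weight $p_i>0$ and was neither worn nor overloaded after the round. It then had $p_i\le P$ and received a mask of some index $j\le L$. The optimality condition sets that coordinate to $\bar y_i=-p_i\sigma\beta^j$, which lies in its range.

The atom's later masks contribute at most $2\beta^2\bar y_i^2$ to $\|h\|^2$. By Lemma 5 and the choice of $m$, the tilt of its parent contributes

$$\tau^2\Big(\sum_{i\text{ tilted}}p_i\Big)^2\le2M\tau^2\sum_{i\text{ tilted}}p_i^2\le\sigma^2\beta^{2L+2}\sum_{i\text{ tilted}}p_i^2\le\beta^2\sum_{i\text{ tilted}}\bar y_i^2.$$

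Summing over all blocks gives $\|h\|^2\le3\beta^2\|z^{\rm new}\|^2$. ∎

## B Proof of Theorem 2

Rescale so that $\lambda=1$. The envelope $f(y)=\min F_y^1$ is convex and 1-smooth, with $\nabla f(y)=y-\mathrm{prox}(y)$.

For a pair $(y,z)$, let $e(y,z)=\|z-\mathrm{prox}(y)\|$. This is the error of $y-z$ as an estimate of $\nabla f(y)$, and it is 1-Lipschitz in $y$. Since $F$ is 1-smooth, (1) shows that the call $\mathrm{ApproxProx}(y;z,z)$ halves it.

Let $\psi$ be $f$ plus a quadratic with Hessian $\sigma I$, and let $y^\star$ minimize $\psi$. Define the *radius* of a pair as $\|y-y^\star\|+e(y,z)$.

**Lemma 7.** For $\sigma\le1$ there are two deterministic procedures, each using $O(\sigma^{-1/2})2^{O(\log^*(1/\sigma))}$ calls, that act on a pair of radius $\rho$ as follows.

- $\mathrm{Dist}$ returns a pair of radius at most $\rho/64$.
- $\mathrm{Grad}$ returns a pair with $\|\nabla\psi(y)\|\le\sigma\rho/8$ and $e(y,z)\le\sigma\rho$.

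*Proof.* *Grad from Dist.* Put $\psi_0=\psi$. Obtain $(y_{i+1},z_{i+1})$ by applying Dist to $\psi_i$ and $(y_i,z_i)$, and set

$$\psi_{i+1}=\psi_i+2^{i-1}\sigma\|\cdot-y_{i+1}\|^2.$$

Stop at the first $t\ge1$ with $2^t\sigma\ge1$. Regularizing at a point moves the minimizer closer to that point, so the $i$th radius is at most $64^{-i}\rho$. Thus $\|y_t-y_i\|\le3\cdot64^{-i}\rho$, and

$$\|\nabla\psi(y_t)\|\le2^{t+1}\sigma64^{-t}\rho+\sum_{i\ge1}2^{i-1}\sigma\cdot3\cdot64^{-i}\rho\le\sigma\rho/8.$$

Also $e(y_t,z_t)\le64^{-t}\rho\le\sigma\rho$.

*Dist from Grad.* If $\sigma$ exceeds a small absolute constant, then $O(1)$ gradient steps with $O(1)$ calls each suffice.

Otherwise put $\tau=\ln^{-2}(1/\sigma)\ge\sigma$, $a_t=t/(2\tau)$, $A_t=\sum_{i\le t}a_i$ and $v_0=y_0$. Iteration $t$ does the following.

1. Set $s_t=(A_{t-1}y_{t-1}+a_tv_{t-1})/A_t$.
2. Obtain $y_t$ by applying Grad to $\psi+\frac\tau2\|\cdot-s_t\|^2$, starting at $s_t$.
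3. Set $v_t=v_{t-1}-a_t\tilde g_t$, where $\tilde g_t$ estimates $g_t=\nabla\psi(y_t)$.

Stop once $\sigma A_t\ge2^{16}$, which takes $T=O(\sqrt{\tau/\sigma})$ iterations. At both $s_t$ and $y_t$, make $O(\ln(1/\sigma))$ calls starting from $z_0$. These reduce $e$ to at most $\bar e=\sigma^5\rho$, provided the point is within $\rho/\sigma$ of $y^\star$. We verify this proviso below.

Grad's guarantee and strong convexity give

$$\|g_t+\tau(y_t-s_t)\|\le\tfrac\tau2(\|y_t-s_t\|+\bar e).$$

Squaring yields $\langle g_t,y_t-s_t\rangle+\|g_t\|^2/(2\tau)\le\tau\bar e^2/4$.

Let $P_t=A_t(\psi(y_t)-\psi(y^\star))+\frac12\|v_t-y^\star\|^2$, and let $\bar P_t$ be its value with $g_t$ in place of $\tilde g_t$. Convexity and $a_t^2\le A_t/\tau$ imply

$$\bar P_t-P_{t-1}\le A_t\langle g_t,y_t-s_t\rangle+\tfrac12a_t^2\|g_t\|^2\le A_t\tau\bar e^2/4.$$

Hence $\sqrt{2P_t}\le\sqrt{2P_{t-1}}+(\sqrt{A_t\tau/2}+a_t)\bar e$. The increments total $O(T^2\bar e/\tau)\le\rho$. Inductively, $P_t$ and $\bar P_t$ are at most $2\rho^2$.

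It follows that $\|v_t-y^\star\|\le2\rho$ and $\|y_t-y^\star\|\le2\rho/\sqrt{\sigma A_t}$. The second bound needs only $\bar P_t$, so the proviso holds whenever it is used. At the end, the radius is at most $\rho/128+\bar e\le\rho/64$.

*Cost.* Let $c(\sigma)$ be the supremum, over $\sigma'\in[\sigma,1]$, of $\sqrt{\sigma'}$ times the cost of Dist. A geometric sum bounds the cost of Grad by $O(c(\sigma)/\sqrt\sigma)$. Since $\ln(1/\sigma)=\tau^{-1/2}$, the second construction gives

$$c(\sigma)\le O(1)\cdot c(\ln^{-2}(1/\sigma)).$$

This recursion has depth $O(\log^*(1/\sigma))$. ∎

**Implementing a longer proximal step.** We implement $\mathrm{ApproxProx}_{F,\sigma}$ for $\sigma\le1/2$. Put $\sigma'=\sigma/(1-\sigma)$ and $\psi=f+\frac{\sigma'}2\|\cdot-s\|^2$. If $x^\star$ minimizes $F_s^\sigma$, then

$$y^\star=(1-\sigma)x^\star+\sigma s,\qquad\mathrm{prox}(y^\star)=x^\star,\qquad\min\psi=\min F_s^\sigma.$$

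Moreover $F_s^\sigma(z)\le F_y^1(z)+\frac{\sigma'}2\|y-s\|^2\le\psi(y)+e(y,z)^2$ for every pair.

The pair $((1-\sigma)x_{\rm init}+\sigma s,\ x_{\rm init})$ has radius at most $3\|x_{\rm init}-x^\star\|$. Apply Dist and then Grad. The resulting $z$ satisfies

$$F_s^\sigma(z)-F_s^\sigma(x^\star)\le2\sigma'(3/64)^2\|x_{\rm init}-x^\star\|^2\le\frac\sigma{16}\|x_{\rm init}-x^\star\|^2,$$

which implies (1) with parameter $\sigma$.

**The method.** One such step with $s=x_{\rm init}=0$ gives a point with gap at most $\sigma R^2$, within $2R$ of a minimizer. If $b$ is below a sufficiently large constant, take $\sigma=1/Q$ and return this point.

Otherwise take $\sigma=\min\{1/2,c_0b^2/Q\}$ for a small constant $c_0$, and run RECAPP with parameter $\sigma$ from this point. It makes $O(\sqrt{\sigma Q})$ iterations and so uses at most $b$ bits in expectation. By Lemma 7, the expected number of calls to the original solver is

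$$O(\sqrt{\sigma Q})\cdot\sigma^{-1/2}\,2^{O(\log^*(1/\sigma))}=O(\sqrt Q)\,2^{O(\log^*(\sqrt Q/(b+1)))}.\qquad∎$$
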